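# How Much Do Hit Times Reveal? A Query-Length Threshold in the Query/Hit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Query/Hit (Q/H) model, a tester names patterns of length $m$, one at a time, and learns only when each one next appears in a stream. This paper compares the best Q/H error exponent with the divergence rate $D$, the exponent of a tester who sees the stream. For Markov sources of order $\ell$ with bounded one-step likelihood ratios, the worst case has exactly two regimes. On an alphabet of size $d\ge4$, queries with $m>\ell$ always retain a fraction $\Omega(d^{-m})$ of $D$. When $m\le\ell$, the worst-case exponent is of order $D^2$: this much is always achievable, and there are sources on which no adaptive strategy does better. The same threshold holds for ternary streams when $m\ge4$. For binary streams with $m\ge6$, it moves by exactly one symbol. No bound depends on mixing times or on the smallest transition probability.

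## I. Introduction

A server that monitors a user may be allowed to set event triggers but not to collect the underlying data. Shariatnasab, Rini, Shirani and Iyengar [1] modeled this situation as follows. Alice holds a stream, Bob sends her a pattern, and she reports when it next occurs. Bob then sends another pattern, and he eventually decides which of two sources produced the stream.

The analysis in [1] compares queries with one another. We ask how the best queries compare with direct access to the stream. The answer tells Bob what the interface costs him, and tells Alice how much protection a cap on the query length provides. Some loss is expected, since Bob watches one of $d^m$ patterns at a time. The question is whether the loss is bounded in terms of $d$ and $m$. The difficulty is that Bob cannot withdraw a query, so asking for a rare pattern blinds him for a long time.

**Relevant Works.** For sources of order at most $m$, [1] expresses the best static exponent as a maximum over cycles of queries, without relating it to $D$. For independent samples, Pensia, Jog and Loh [2] proved reverse data processing inequalities for quantizers. In their setting Scheffé's test can square the sample complexity, but a better one-bit quantizer loses only a logarithmic factor. In the Q/H model the square turns out to be unavoidable, even on a fixed alphabet.

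Inference from the return times of a random walk was studied in [3], and reconstruction of Markov chains from mean hitting times in [4], [5]. In stochastic thermodynamics, divergences between waiting-time laws give lower bounds on entropy production [6]–[8]. Those inequalities go in the data processing direction, whereas our guarantees go in the reverse direction. The idea of reading a transition rate from the shortest waiting times also appears in that literature. We further use Foster's network theorem [9], in a non-reversible form that is known from [10], [11].

**Contributions.** We determine the order of the worst-case Q/H exponent (Theorem 1). The proof has three parts.

- If the query is longer than the memory, a cycle of at most two queries retains a fixed fraction of $D$ (Theorem 2).
- For every memory and query length, hit times satisfy a Pinsker-type inequality (Theorem 3).
- Explicit sources show that the resulting square loss is unavoidable. For large alphabets they also show that the factors $d^m$ and $d^{m+1}$ in our bounds are sharp up to powers of $m$ (Theorem 4).

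*Notation:* Logarithms are natural, $x_+=\max(x,0)$, and $Z_i^j=(Z_i,\dots,Z_j)$. The divergence between Bernoulli laws is $\mathrm{kl}(p,q)$. The probability of a word $w$ under a stationary source $P$ is $P(w)$. In a word, $0^h$ denotes a run of $h$ zeros.

## II. Problem Formulation

### A. The Q/H Setup

Let $|\mathcal Z|=d\ge2$. A *pair of order $\ell$* consists of two stationary ergodic Markov sources $P_1,P_2$ on $\mathcal Z$, of order at most $\ell$, which give positive probability to the same words. These words are called *admissible*. The pair is *$K$-comparable* if
$$K^{-1}\le P_2(z|u)/P_1(z|u)\le K$$
for all admissible $uz\in\mathcal Z^{\ell+1}$.

Let $W_t=Z_{t-m+1}^t$ be the current window. Bob's $i$-th query is $q_i\in\mathcal Z^m$, and Alice answers with
$$T_i=\min\{t>T_{i-1}:W_t=q_i\},\qquad T_0=0 .$$
As in [1], consecutive hits may overlap. A query may depend on earlier answers and on Bob's private randomness.

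### B. The Error Exponent

Bob must decide at stream time $n$, using the hits up to that time. Let $\beta_n(\alpha)$ be the least probability under $P_2$ of deciding for $P_1$, among strategies whose error under $P_1$ is at most $\alpha$. Define
$$e_m=\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ -\tfrac1n\log\beta_n(\alpha).$$
We compare $e_m$ with the divergence rate and the mean total variation distance:
$$D=\sum_{u,z}P_1(uz)\log\frac{P_1(z|u)}{P_2(z|u)},\qquad V=\sum_{u,z}P_1(u)\big(P_1(z|u)-P_2(z|u)\big)_+ .$$
Neither changes when the pair is regarded as having a higher order. Direct access gives the exponent $D$, so $e_m\le D$. Bounding each conditional divergence by its symmetrization shows that a $K$-comparable pair satisfies
$$D\le 2V\log K. \tag{1}$$
Our object of study is the worst-case exponent
$$\Phi_{d,\ell,m}(\delta)=\inf\{e_m:\ (P_1,P_2)\text{ is 2-comparable, of order }\ell,\text{ and }D\ge\delta\}.$$

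### C. A Four-Letter Example

Take two common letters $a_\pm$ and two rare letters $b_\pm$. A common letter is followed by a rare one with probability $\epsilon$, and a rare letter is always followed by a common one. Under $P_1$ all signs are independent and fair. Under $P_2$ a rare letter copies the preceding sign with probability $3/4$. Then $D$ is of order $\epsilon$.

With $m=1$, the only useful move is to query a rare letter right after hitting a common one. The rare letter comes immediately with probability of order $\epsilon$. Otherwise Bob waits for a time of order $1/\epsilon$ and does not see its predecessor. This suggests an exponent of order $\epsilon^2$. Indeed, Appendix D gives $e_1\le\epsilon^2$, while Theorem 2 gives $e_2=\Omega(\epsilon)$.

## III. Theoretical Analysis

Suppose first that $\ell\le m$, so that $(W_t)$ is an irreducible Markov chain on the admissible windows. Given $W_0=a$, let $T_b=\min\{t\ge1:W_t=b\}$. Let $D_{a,b}$ be the divergence between the laws of $T_b$ under $P_1$ and $P_2$, and let $t_{a,b}$ be its mean under $P_1$. Then
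$$e_m=\max_{\mathcal C}\frac{\sum_{(a,b)\in\mathcal C}D_{a,b}}{\sum_{(a,b)\in\mathcal C}t_{a,b}}, \tag{2}$$
where $\mathcal C$ ranges over cycles of distinct admissible queries, including cycles of length one. This is the formula of [1, Theorem 1] with all prior weight on $P_1$. Appendix A verifies it for our formulation.

The main result is the following.

**Theorem 1.** *Suppose that $d\ge4$ and $m\ge1$, or $d=3$ and $m\ge4$, or $d=2$ and $m\ge6$. Let $\ell^*=m$ if $d\ge3$, and $\ell^*=m+1$ if $d=2$. For fixed $d,\ell,m$, as $\delta\downarrow0$,*
$$\Phi_{d,\ell,m}(\delta)=\begin{cases}\Theta(\delta),&\ell<\ell^*,\\ \Theta(\delta^2),&\ell\ge\ell^*.\end{cases}$$

It follows from the next three theorems, which are proved in Appendices B, C and D. Theorems 2 and 3 hold for all $d\ge2$ and $m\ge1$.

**Theorem 2.** *(a) A $K$-comparable pair of order $\ell<m$ satisfies*
$$e_m\ge\frac{D}{40K^2d^m}.$$
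*(b) If $d=2$, every pair of order $\ell\le m$ satisfies $e_m\ge D/2^{m+1}$.*

**Theorem 3.** *(a) Every pair of order $m$ satisfies*
$$e_m\ge\frac{V^2}{6d^{m+1}}.$$
*(b) Every pair of order $\ell\ge m$ satisfies, with $k=\ell-m+1$,*
$$e_m\ge\frac{V^2}{8(k+1)d^{m+2k}}.$$

**Theorem 4.** *In (a) and (b), let $A,B\ge2$ be even integers with $A+B\le d$.*

*(a) For every sufficiently small $\delta>0$, there is a 2-comparable pair of order $m$ with $D=\delta$ and*
$$e_m\le\frac{784\,D^2}{B^2A^{m-1}}.$$

*(b) There is a 2-comparable pair of order $m-1$ with $D>0$ and $e_m\le35D/(BA^{m-1})$.*

*(c) Let $d=3$ and $m\ge4$, or $d=2$ and $m\ge6$. For every sufficiently small $\delta>0$, there is a 2-comparable pair of order $\ell^*$ with $D=\delta$ and $e_m\le14(m+8)D^2$.*

*Proof of Theorem 1.* For $\ell<\ell^*$, Theorem 2 gives the lower bound, and an IID pair with $D=\delta$ gives the upper bound. For $\ell\ge\ell^*$, Theorem 3(b) and (1) give the lower bound. Theorem 4(a) or 4(c) gives the upper bound, since a pair of order $\ell^*$ is also of order $\ell$. ∎

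**Corollary 1.** *If $d\ge4m$, then Theorem 2(a) with $K=2$ is sharp up to a factor $O(m)$, and Theorem 3(a) is sharp up to a factor $O(m^2)$. The implied constants are absolute.*

*Proof.* Let $B=2\lfloor d/(4m)\rfloor$, and let $A$ be the largest even integer not exceeding $d-B$. Then $B\ge d/(4m)$ and $A\ge d(1-1/m)$, so $A^{m-1}\ge d^{m-1}/3$. Apply Theorem 4(a), Theorem 4(b) and (1). ∎

**Remark 1.** On the pairs of Theorem 4(a) and 4(c), $e_{m+1}/e_m$ is of order $1/D$. One additional query symbol can therefore improve the exponent by an arbitrarily large factor.

**Remark 2.** Some restriction on $m$ is necessary for binary streams. When $m=1$, repeating the query $1$ reveals the stream. When $m=2$, alternating $01$ and $10$ does so from the first hit onward.

## IV. Q/H Querying Strategies

Three strategies give the lower bounds. The first two are static and use at most two patterns.

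*Queries longer than the memory.* Bob picks a context $u\in\mathcal Z^{m-1}$, its most likely continuation $z^*$, and another continuation $z$. In the language of [1], $uz^*$ is a scout and $uz$ is a sentinel. He repeats one of them or alternates the two. Four generating functions of these waiting times determine $P_i(z|u)/P_i(z^*|u)$. The proof of Theorem 2(a) finds a time scale on which all four can be measured efficiently.

*Queries as long as the memory.* Bob alternates a window with one of its possible successors, and records whether the successor comes immediately. A wrong guess costs a round trip between the two windows. Foster's theorem shows that these round trips cannot all be long.

*Queries shorter than the memory.* Bob must now guess several transitions in a row. Fix an admissible word $w\in\mathcal Z^{\ell+1}$ with consecutive length-$m$ windows $w^{(0)},\dots,w^{(k)}$. If Bob guessed at every opportunity, he might always be waiting on an earlier wrong guess when $w$ arrives. He therefore guesses with a small probability $\gamma$.

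**Algorithm 1 (Randomized pursuit of $w$).**

1. Query $w^{(0)}$. After the hit, go to Step 2 with probability $\gamma$, and otherwise repeat Step 1.
2. Query $w^{(1)},\dots,w^{(k-1)}$ in order. If a hit takes more than one time step, return to Step 1 after that hit.
3. Query $w^{(k)}$ and record whether the hit takes exactly one time step. Return to Step 1.

At the deadline, Bob applies a likelihood ratio test to the recorded bits.

## V. Conclusion

For comparable Markov sources, the worst-case cost of the Q/H interface is either a constant factor or a square, and one symbol of query length separates the two cases. Several points remain open. We have not located the threshold for $d=2$ with $3\le m\le5$, or for $d=3$ with $m\le3$. We also do not claim optimality for the dependence on $K$, for the constant in Theorem 3(b), or for the dependence on $m$ when $d$ is fixed.

## References

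[1] M. Shariatnasab, S. Rini, F. Shirani, and S. S. Iyengar, "The Query/Hit model for sequential hypothesis testing," arXiv:2502.00605, 2025.

[2] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765, 2022.

[3] I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos, "Waiting for a bat to fly by (in polynomial time)," arXiv:math/0310435, 2003.

[4] D. M. Wittmann, D. Schmidl, F. Blöchl, and F. J. Theis, "Reconstruction of graphs based on random walks," *Theoret. Comput. Sci.*, 2009.

[5] F. Spaeh, K. Sotiropoulos, and C. E. Tsourakakis, "ULTRA-MC: A unified approach to learning mixtures of Markov chains via hitting times," arXiv:2405.15094, 2024.

[6] J. van der Meer, B. Ertel, and U. Seifert, "Thermodynamic inference in partially accessible Markov networks: A unifying perspective from transition-based waiting time distributions," arXiv:2203.12020, 2022.

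[7] P. E. Harunari, A. Dutta, M. Polettini, and É. Roldán, "What to learn from a few visible transitions' statistics?" arXiv:2203.07427, 2022.

[8] A. M. Maier, E. Kunz, and U. Seifert, "Thermodynamic inference with instruments subject to dead times," arXiv:2612.12007, 2026.

[9] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume*, 1949.

[10] P. Tetali, "Design of on-line algorithms using hitting times," *SIAM J. Comput.*, vol. 28, 1999.

[11] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, 2014.

[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

## Appendix A: Preliminaries

We use the two halves of the Chernoff–Stein argument in the following forms.

**Achievability.** Suppose a strategy yields observations at almost surely finite times $S_1<S_2<\cdots$. Suppose they are IID under each hypothesis, with divergence $I<\infty$, and that $S_i/i\to\bar t$ almost surely under $P_1$. Then
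$$e_m\ge I/\bar t. \tag{3}$$
To see this, fix $\eta>0$ and let $i=\lfloor(1-\eta)n/\bar t\rfloor$. Accept $P_1$ if $S_i\le n$ and the first $i$ observations have log-likelihood ratio at least $i(I-\eta)$. The Type I error tends to zero, and the Type II error is at most $\exp(-i(I-\eta))$.

**Converse.** By data processing, a test with errors at most $\alpha$ and $\beta$ requires data of divergence at least $(1-\alpha)\log(1/\beta)-\log2$. Hence $e_m\le\mu$ whenever Bob's observations are a function of data with divergence at most $\mu n+O(1)$, uniformly over strategies. By conditioning on his randomness, it suffices to check this for deterministic strategies.

**Verification of (2).** All $D_{a,b}$ are finite, because the log-likelihood ratio of a path is at most linear in its length. Let $\mu$ be the right side of (2). Repeating the best cycle and using (3) gives $e_m\ge\mu$.

For the converse, we may assume that all queries are admissible, since any other query is never answered under either hypothesis. Give Bob all hits through the first one after time $n$, say $T_N$. By the chain rule and the strong Markov property, their divergence is
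$$O(1)+\mathbb E_1\sum_{i=2}^N D_{q_{i-1},q_i}.$$
The walk $q_1,\dots,q_N$ splits into cycles and a path of length at most $d^m$. The divergence is therefore at most
$$O(1)+\mu\,\mathbb E_1\sum_{i=2}^N t_{q_{i-1},q_i}\le O(1)+\mu\,\mathbb E_1T_N=\mu n+O(1).$$

**Short cycles.** For $\ell\le m$, put $c_{a,a}=t_{a,a}$, and $c_{a,b}=t_{a,b}+t_{b,a}$ for $a\ne b$. By (2),
$$D_{a,b}\le e_m c_{a,b}. \tag{4}$$
The return and commute time identities hold for all finite irreducible chains [12, Ch. 2]. They give, for $a\ne b$,
$$c_{a,a}^{-1}=P_1(a),\qquad c_{a,b}^{-1}=P_1(a)\,P_1(T_b<T_a\mid W_0=a). \tag{5}$$

**A scalar inequality.** Let $g(v)=\exp(v)-1-v\ge0$. We have
$$\mathrm{kl}(p,q)=p\,g\Big(\log\frac qp\Big)+(1-p)\,g\Big(\log\frac{1-q}{1-p}\Big),$$
and $-y-\log(1-y)\ge y^2/2$ on $[0,1)$. Therefore
$$\mathrm{kl}(p,q)\ge p\,g\Big(\log\frac qp\Big)\ge\frac{(p-q)_+^2}{2p}. \tag{6}$$

## Appendix B: Proof of Theorem 2

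### Part (a)

Let $\psi(v)=g(-|v|)$, which is even and convex. The formula $g(v)=v^2\int_0^1(1-y)\exp(yv)\,dy$ gives $\psi\le g$ and $\psi(4v)\le16\psi(v)$. Comparing power series gives $g(v)\le\exp(v)g(-v)$ for $v\ge0$. Hence
$$\psi(\pm v_1\pm v_2\pm v_3\pm v_4)\le4\sum_{j=1}^4\psi(v_j),\qquad g(v)\le\exp(|v|)\,\psi(v). \tag{7}$$

Regard the pair as having order $m-1$. Fix an admissible $u\in\mathcal Z^{m-1}$, and let $z^*$ maximize $P_1(\cdot|u)$. For admissible $uz$, put
$$\lambda_z=\log\frac{P_2(z|u)}{P_1(z|u)}-\log\frac{P_2(z^*|u)}{P_1(z^*|u)}.$$
The main step is to prove
$$P_1(uz)\,\psi(\lambda_z)\le40\,e_m. \tag{8}$$
This is trivial for $z=z^*$. Otherwise let
$$a=uz,\qquad b=uz^*,\qquad r=P_1(b)/P_1(a)\ge1,\qquad \eta=e_m/P_1(a).$$

*Step 1: divergences of the short cycles.* Both $a$ and $b$ can only follow the context $u$. Thus, from any starting window, $b$ precedes $a$ with $P_1$-probability $r/(1+r)\ge1/2$. By (4) and (5),
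$$D_{a,a}\le\eta,\qquad D_{b,b}\le\eta/r,\qquad D_{a,b},\,D_{b,a}\le2\eta. \tag{9}$$

*Step 2: an identity.* Under either hypothesis, for $0<s<1$, define
$$F_{x,y}=\mathbb E(s^{T_y}\mid W_0=x),\qquad G_{x,y}=\sum_{t\ge1}s^tP(W_t=y\mid W_0=x).$$
Splitting at the first hit gives $G_{x,y}=F_{x,y}(1+G_{y,y})$. Consequently
$$1-F_{y,y}=\frac1{1+G_{y,y}},\qquad G_{x,y}=\frac{F_{x,y}}{1-F_{y,y}}.$$
At every time $t\ge1$, the probabilities of $W_t=a$ and $W_t=b$ are in the ratio $P(z|u):P(z^*|u)$. So, for every $x$ and $s$,
$$\frac{P(z|u)}{P(z^*|u)}=\frac{G_{x,a}}{G_{x,b}}=\frac{F_{x,a}\,(1-F_{b,b})}{F_{x,b}\,(1-F_{a,a})}. \tag{10}$$

*Step 3: the time scale.* Under $P_1$, the quantity $\max(G_{a,a},G_{b,a})$ increases continuously from $0$ to $\infty$ with $s$. Choose $s$ so that it equals $1$, and choose $x\in\{a,b\}$ with $G_{x,a}=1$. Then $G_{a,a}\le1$, $G_{x,b}=r$ and $G_{b,b}=rG_{b,a}\le r$. Thus, under $P_1$,
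$$F_{x,a}\ge\tfrac12,\qquad F_{x,b}\ge\tfrac12,\qquad 1-F_{a,a}\ge\tfrac12,\qquad 1-F_{b,b}\ge\tfrac1{2r}. \tag{11}$$

*Step 4: comparing the hypotheses.* Keep $s$ and $x$ fixed. For each of the four quantities in (11), let $v_j$ be the logarithm of the ratio of its $P_2$-value to its $P_1$-value. Each quantity is the mean of a $[0,1]$-valued function of one waiting time. It is therefore the bias of a coin that can be generated from that waiting time. Data processing, (6), (11) and (9) give
$$\sum_j\psi(v_j)\le2(D_{x,a}+D_{x,b})+2D_{a,a}+2rD_{b,b}\le6\eta+2\eta+2\eta.$$
By (10), $\lambda_z$ is a signed sum of the four $v_j$. So (7) proves (8).

*Step 5: summation.* Write $p_z=P_1(z|u)$. Since $\log y\le y-1$,
$$D_{KL}\big(P_1(\cdot|u)\,\|\,P_2(\cdot|u)\big)=\log\sum_zp_z\exp(\lambda_z)-\sum_zp_z\lambda_z\le\sum_zp_z\,g(\lambda_z).$$
We have $|\lambda_z|\le2\log K$, so (7) gives $g(\lambda_z)\le K^2\psi(\lambda_z)$. Multiply by $P_1(u)$, sum over $u$, and apply (8) to each of the at most $d^m$ words $uz$. This gives $D\le40K^2d^me_m$. ∎

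### Part (b)

Regard the pair as having order $m$. For an admissible window $a$, let $b$ be its more likely successor under $P_1$. By (5), $P_1(a)c_{a,b}\le2$. Since the alphabet is binary, the indicator of $\{T_b=1\}$ determines the next symbol. By data processing and (4),
$$P_1(a)\,D_{KL}\big(P_1(\cdot|a)\,\|\,P_2(\cdot|a)\big)\le P_1(a)D_{a,b}\le2e_m.$$
Summing over $a$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### Part (a)

Let $p_{ab}$ and $p'_{ab}$ be the transition probabilities of $(W_t)$ under $P_1$ and $P_2$. Put $f_{ab}=P_1(a)p_{ab}$, and let $N\le d^m$ be the number of admissible windows. We first show that
$$\sum_{a,b}f_{ab}\,c_{a,b}\le3N. \tag{12}$$
This step is known (see [10], [11]), and we include the short argument.

Give each edge $\{x,y\}$ with $x\ne y$ the conductance $(f_{xy}+f_{yx})/2$, and let $R_{ab}$ denote effective resistance. For $a\ne b$, let $\varphi(x)$ be the $P_1$-probability of reaching $a$ before $b$ from $x$, with $\varphi(a)=1$ and $\varphi(b)=0$. By stationarity, harmonicity of $\varphi$ off $\{a,b\}$, and (5),
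$$\tfrac12\sum_{x,y}f_{xy}(\varphi(x)-\varphi(y))^2=\sum_{x,y}f_{xy}\,\varphi(x)(\varphi(x)-\varphi(y))=\frac1{c_{a,b}}.$$
By the Dirichlet principle, the left side is at least $1/R_{ab}$. Hence $c_{a,b}\le R_{ab}$.

Foster's theorem [9] states that, in a connected network on $N$ vertices, conductance times effective resistance sums to $N-1$ over the edges. So the terms of (12) with $a\ne b$ total at most $2(N-1)$. Each diagonal term equals $p_{aa}\le1$, which proves (12).

Applying data processing to $\{T_b=1\}$ and using (4) and (6), we get $(p_{ab}-p'_{ab})_+^2\le2p_{ab}\,e_mc_{a,b}$. Each window has at most $d$ successors. By Cauchy–Schwarz and (12),
$$V\le\sqrt{2e_m}\sum_{a,b:\,p_{ab}>0}\sqrt{P_1(a)}\,\sqrt{f_{ab}c_{a,b}}\le\sqrt{2e_m\cdot d\cdot3d^m}.\qquad∎$$

### Part (b)

Run Algorithm 1 on an admissible word $w=uz$, where $u\in\mathcal Z^\ell$, with
$$\gamma=\frac{P_1(w)}{2(k+1)P_1(w^{(0)})}<1.$$
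Attach an independent Bernoulli($\gamma$) coin to each time, to be used if a Step 1 hit occurs then. Call each departure from Step 1 an *attempt* and each execution of Step 3 a *trial*. A trial *succeeds* if its hit is immediate.

Let $s_1<s_2<\cdots$ be the positive times $s$ with $W_{s+j}=w^{(j)}$ for all $0\le j\le k$. An attempt launched at time $t\le s_i$ ends by time $s_i+k$. Indeed, its last query, say $w^{(j)}$, is issued at time $t+j-1<s_i+j$, and so is hit by time $s_i+j$.

Let $N_i$ count the occurrences of $w^{(0)}$ strictly between $s_i$ and $s_{i+k+1}$. Suppose that their coins are all $0$ and that the coin at $s_{i+k+1}$ is $1$. Since $s_{i+k+1}>s_i+k$, Bob then launches an attempt at $s_{i+k+1}$, and it ends in a successful trial. Given the stream, this event has probability
$$\gamma(1-\gamma)^{N_i}\ge\gamma-\gamma^2N_i.$$
Each time lies in at most $k+1$ of the intervals $(s_i,s_{i+k+1})$. Under $P_1$, the expected number of successes by time $n$ is therefore at least
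$$n\big(\gamma P_1(w)-\gamma^2(k+1)P_1(w^{(0)})\big)-O(1)=\frac{nP_1(w)^2}{4(k+1)P_1(w^{(0)})}-O(1). \tag{13}$$

The last $\ell$ symbols and Bob's place in the algorithm form a finite Markov chain. The argument above shows that a trial is reachable from every state, under either hypothesis. At the start of each trial the last $\ell$ symbols are $u$. Thus the trials form a renewal process, with finite mean spacing $\bar t$ under $P_1$. Their outcomes are IID Bernoulli($P_i(z|u)$) under $P_i$.

By the elementary renewal theorem, $P_1(z|u)/\bar t$ is at least the coefficient of $n$ in (13). By (3) and (6),
$$e_m\ge\frac{\mathrm{kl}(P_1(z|u),P_2(z|u))}{\bar t}\ge\frac{P_1(u)^2\big(P_1(z|u)-P_2(z|u)\big)_+^2}{8(k+1)P_1(w^{(0)})}.$$
Rearranging, taking square roots and summing over $w$ gives
$$V\le\sqrt{8(k+1)e_m}\,\sum_w\sqrt{P_1(w^{(0)})}\le\sqrt{8(k+1)e_m}\;d^{k+m/2}.\qquad∎$$

## Appendix D: Proof of Theorem 4

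Throughout, $\kappa=\mathrm{kl}(\frac12,\frac34)=\frac12\log\frac43$. Note that $1/7<\kappa<1/6$.

### The sources for parts (a) and (b)

Choose disjoint sets $\mathcal A,\mathcal B\subset\mathcal Z$ of sizes $A$ and $B$. Choose signs $\sigma(z)=\pm1$ that sum to zero on each set.

Under $P_1$, if the last $\ell$ letters lie in $\mathcal A$, the next letter lies in $\mathcal B$ with probability $\epsilon$. In all other cases it lies in $\mathcal A$. It is uniform within its set. Under $P_2$, the probability of $z\in\mathcal B$ after $u\in\mathcal A^\ell$ is multiplied by $1+\frac12\sigma(u_1)\cdots\sigma(u_\ell)\sigma(z)$.

Call the times of letters in $\mathcal B$ *marks*. The marks have the same law under both hypotheses. Their gaps are at least $\ell+1$ and have mean $\ell+1/\epsilon$. The pair is 2-comparable, and
$$D=\frac{\kappa\epsilon}{1+\ell\epsilon}.$$
Given the marks, the letters are independent and uniform within their sets under $P_1$. Under $P_2$, each mark $\tau$ contributes the density factor
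$$1+\tfrac12\prod_{i=\tau-\ell}^{\tau}\sigma(Z_i), \tag{14}$$
and different factors involve disjoint sets of letters. Put $\rho=1/(BA^{m-1})\le1/2$.

### Part (a)

Take $\ell=m$ and $\epsilon\le1/m$. Fix admissible windows $a,b$, and condition on $W_0=a$ and on all the marks.

If $b\in\mathcal A^m$, then $T_b$ does not depend on the values of the marked letters. Averaging over those values removes every factor (14), so $D_{a,b}=0$.

Otherwise $b$ has exactly one letter in $\mathcal B$, say in position $j$. It can occur only on the disjoint *candidate intervals*
$$J_\tau=[\tau-j+1,\ \tau-j+m],$$
where $\tau\ge j-m+1$ is a mark. At most one of these marks satisfies $\tau\le j$. Call that mark *early*.

For a mark $\tau>j$, the time $\tau-j$ is positive and lies in no candidate interval, because the previous mark is at most $\tau-m-1$. Averaging over $Z_{\tau-j}$ removes the factor (14) of $\tau$. Hence the indicators of a match on the candidate intervals are independent under both hypotheses. All except the early one are Bernoulli($\rho$) under both.

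An early mark $\tau\le0$ contributes no factor, given $W_0$. For an early mark $\tau\ge1$, a match fixes $Z_1^\tau$. Its probability is therefore some $p\le1/(BA^{\tau-1})\le\frac12$ under $P_1$, and $q=p(1\pm\frac12)$ under $P_2$. If $p>0$, then
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le p.$$
Given $W_0$, any positive time is a mark with probability at most $\epsilon$. Since $T_b$ is a function of the marks and the match indicators,
$$D_{a,b}\le\sum_{\tau\ge1}\frac{\epsilon}{BA^{\tau-1}}\le\frac{2\epsilon}B.$$

An early candidate interval contains time $1$, so under $P_1$ it fails to match with probability at least $1/2$. The number of further candidates needed is geometric with mean $1/\rho$, independently of the marks. The $i$-th positive mark has mean at least $i/\epsilon$. Hence $t_{a,b}\ge1/(2\rho\epsilon)$.

By (2),
$$e_m\le\max_{a,b}\frac{D_{a,b}}{t_{a,b}}\le\frac{4\epsilon^2}{B^2A^{m-1}}.$$
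Finally, $D\ge\epsilon/14$, and $D$ takes every sufficiently small positive value as $\epsilon$ varies. ∎

### Part (b)

Take $\ell=m-1$ and $\epsilon=1$. The stream consists of IID blocks of length $m$, each ending in a mark, and $D=\kappa/m$.

Let the marked letter of $b$ be in position $j$. Split each block into a head of length $m-j$ and a tail of length $j$. A hit occurs when a tail equals the first $j$ letters of $b$ and the next head equals the remaining letters.

Given $W_0=a$, reveal the block containing time $1$, at a divergence cost of $\kappa$. For each later block until the hit, reveal whether its head matches and whether its tail matches. Both match with probability $\rho$ under $P_1$, and $\rho(1\pm\frac12)$ under $P_2$. If $j<m$, the two marginal probabilities are the same under both hypotheses. If $j=m$, the head always matches.

Each of the at most four possible outcomes thus changes in probability by $\rho/2$. Each has $P_1$-probability at least $\rho$, and so $P_2$-probability at least $\rho/2$. The $\chi^2$ bound gives a divergence of at most $2\rho$ per block. By Wald's identity,
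$$D_{a,b}\le\kappa+2\rho\,(t_{a,b}/m+1).$$
Under $P_1$, the first candidate interval fails with probability at least $1/2$. Later ones come every $m$ steps and match independently with probability $\rho$. Hence $t_{a,b}\ge m/(2\rho)$, and (2) gives $e_m\le5\rho/m\le35\rho D$. ∎

### Part (c)

*The sources.* Take the stationary concatenation of IID blocks, each of which is long with probability $\epsilon$ and short otherwise. With $h=m-3$, the blocks are as follows.

| Alphabet | Short block | Long block |
|---|---|---|
| $\{0,1,2\}$ | $x\,0^{m-2}\,22$ | $x\,0^{m-2}\,2\,y\,222$ |
| $\{0,1\}$ | $x\,11\,0^h\,11$ | $x\,11\,0^{h+1}\,y\,010011$ |

The bit $x$ is fair. Under $P_1$, the bit $y$ is fair and independent of $x$. Under $P_2$, it equals $x$ with probability $3/4$. In each row, the two block types agree in their first $m$ symbols.

*Markov order, ternary case.* Write $\ast$ for a symbol in $\{0,1\}$. The last $m$ symbols determine the position within the current block. A final run of $i\ge2$ stars means position $i$. The remaining cases are as follows.

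| Suffix | Position |
|---|---|
| $22{\ast}$ | $1$ |
| ${\ast}{\ast}2$ | $m$ |
| ${\ast}2{\ast}$, $\ 2{\ast}2$, $\ 2{\ast}22$ | $m+1$, $m+2$, $m+3$ of a long block |
| ${\ast}{\ast}22$, $\ 222$ | end of a block |

When $y$ is generated, $x$ is among the last $m$ symbols. So the pair has order $m$.

*Markov order, binary case.* Here $h\ge3$, and $0011$ occurs exactly at the ends of blocks. If the last $m+1=h+4$ symbols contain it, they determine the position. The remaining positions give the words
$$011x110^{h-2},\quad 11x110^{h-1},\quad 1x110^h,\quad x110^h1,\quad x110^{h+1},\quad 110^{h+1}y,$$
$$10^{h+1}y0,\quad 0^{h+1}y01,\quad 0^hy010,\quad 0^{h-1}y0100,\quad 0^{h-2}y01001.$$
The first six are distinguished by what follows their last $11$. The other five contain no $11$, and only the first of them starts with $1$. The last four are distinguished by their final four symbols. When $y$ is generated, $x$ is among the last $m+1$ symbols. So the pair has order $m+1$.

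In both cases the pair is 2-comparable, and $D=\kappa\epsilon/\Lambda$, where $\Lambda\le m+8$ is the mean block length.

*Common words.* Call a word of length $m$ *common* if it occurs in some concatenation of short blocks. Both constructions have the following property.

> (P) A window that ends after the $m$-th symbol of a long block, and starts no later than that block's $y$, is not common.

In the ternary case such a window contains ${\ast}2{\ast}$, $2{\ast}2$ or $222$. In the binary case it contains $0^{h+1}$ if it ends at position $m+1$, $m+2$ or $m+3$. It equals $0^hy01$ if it ends at position $m+4$, and it contains $y010$ if it ends later. So it always contains $0^{h+1}$ or $010$. In each case, the words listed cannot occur in a concatenation of short blocks.

*Side information.* Fix a deterministic strategy. Reveal the start time of the first block that begins at a positive time, together with the symbols from time $2-m$ until then. This costs $O(1)$ in divergence. For each block beginning in $[1,n]$, reveal $x$, then the type, then $y$ if present, subject to the following rules.

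1. If the block is the first one or follows a long block, withhold nothing. Call it *exposed*.
2. Otherwise, all $m$ windows containing its $x$ are common. If the query pending at the start of the block is not common, withhold $x$.
3. If that query is common, reveal $x$. This determines the query pending after the block's $m$-th symbol. If this query is also common, withhold $y$. If it is not, withhold nothing and call the block *armed*.

By Rule 2 and (P), a window containing a withheld symbol never matches the pending query. By induction on time, the revealed data determine all of Bob's hits up to time $n$, and they determine which rule applies to each block.

Now apply the chain rule to the revealed data. The bits $x$ and the types have the same conditional laws under both hypotheses. When $x$ is withheld, $y$ is conditionally fair under both. The only contributions therefore come from long blocks that are exposed or armed, and each contributes $\kappa$. Whether a block is exposed or armed is decided before its type is revealed. The total divergence is thus
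$$O(1)+\kappa\epsilon\;\mathbb E_1\big(\#\text{exposed}+\#\text{armed}\big). \tag{15}$$

*Counting.* Let $M$ count the long blocks beginning in $[1,n]$, so that $\mathbb E_1M=n\epsilon/\Lambda$. At most $M+1$ blocks are exposed.

Suppose that blocks $i<i'$ are both armed. The query pending after the $m$-th symbol of block $i$ is not common, while the query pending at the start of block $i'$ is common. The former must therefore be hit within blocks $i,\dots,i'-1$, so one of these blocks is long. Hence at most $M+1$ blocks are armed.

By (15) and the converse in Appendix A,
$$e_m\le\frac{2\kappa\epsilon^2}{\Lambda}=\frac{2\Lambda}{\kappa}D^2\le14(m+8)D^2.$$
As $\epsilon$ varies, $D$ takes every sufficiently small positive value. ∎
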